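# MANIFOLD FITTING AND CURVATURE ESTIMATION VIA RANDOM LINEAR MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

In this paper, we estimate the quadratic term, or second fundamental form, of a $d$-dimensional manifold of class $C^s$ in $\mathbb R^D$ without seeing the sample points. Each point is revealed only through $q$ random linear measurements. We find the minimax error up to constant factors for every $q$ from $1$ to $D$. The optimal error for complete data, $n^{-(s-2)/d}$, is already attained with $q=d+1$, and with no smaller $q$. Below this threshold there are three further regimes, two of which carry a logarithmic factor. A single measurement per point still gives a polynomial rate whose exponent does not involve $D$.

*MSC2020 subject classifications:* Primary 62G05, 62C20; secondary 62R30.

*Keywords and phrases:* Manifold fitting, second fundamental form, random projection, minimax rate.

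## 1. Introduction

High-dimensional data are often generated by a few factors and lie near a low-dimensional manifold. They are also often recorded only in part. A compressive sensor stores a few linear combinations of each signal. An emission tomograph records a line through each emission point. A regression with random coefficients reveals one inner product with each coefficient vector.

When the points are fully observed, the manifold can be fitted locally by a quadratic surface. The manuscript *Manifold fitting and projection via quadratic approximation*, cited below as MFQ, does this by weighted least squares. Its Theorem 4.3 bounds the error of the quadratic coefficients at bandwidth $h$ by $O(h)+O_p((nh^{D-2})^{-1/2})$, which is at best $n^{-1/D}$. Aamari and Levrard (2019) show that the optimal order for $C^s$ manifolds is $n^{-(s-2)/d}$, up to a logarithm. Both methods need every coordinate of every point, first of all to decide which points are neighbors.

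We remove this requirement and determine the cost of doing so. With $q$ measurements per point, the minimax error of the quadratic term has order $h_n^{s-2}$, where $h_n\in(0,1]$ solves $n\mathcal I(h_n)=1$ and $\mathcal I$ is as follows.

| Measurements | $\mathcal I(h)$ | Order of $h_n$ |
|---|---|---|
| $q\ge d+1$ | $h^d$ | $n^{-1/d}$ |
| $q=d$ | $h^{s+d-1}/\log(e/h)$ | $(\log n/n)^{1/(s+d-1)}$ |
| $q=d-1$ | $h^{2s+d-1}\log(e/h)$ | $(n\log n)^{-1/(2s+d-1)}$ |
| $q\le d-2$ | $h^{2s+2d-q-2}$ | $n^{-1/(2s+2d-q-2)}$ |

In every case $\mathcal I(1)=1$ and $\mathcal I(h)/h$ is nondecreasing on $(0,1]$. The precise statement is Theorem 4.4.

### 1.1. Observation Model

Fix $1\le d<D$ and $1\le q\le D$. We observe $n$ independent copies of $(\Gamma,y)$, where
$$y=\Gamma X,\qquad X=\tilde X+e,\qquad \tilde X\in\mathcal M,\qquad \|e\|\le\sigma\le1. \tag{1}$$
The $q\times D$ matrix $\Gamma$ has independent standard Gaussian entries and is independent of $(\tilde X,e)$. The noise $e$ may depend on $\tilde X$ in any way.

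An observation amounts to a uniformly oriented affine subspace of dimension $D-q$ through $X$. The case $q=D$, $\sigma=0$ is the setting of Theorem 4.3 of MFQ.

### 1.2. Manifold Parameterization

Fix a real number $s>2$ and put $k=\lceil s\rceil-1$. The norm $\|u\|_{C^s}$ is the largest of the supremum norms of $u,\nabla u,\dots,\nabla^ku$ and the $(s-k)$-Hölder constant of $\nabla^ku$. Tensors carry the operator norm, and $B_\rho$ is the closed ball of radius $\rho$ about $0$ in $\mathbb R^d$.

A *frame* is a triple $(p,U,U_\perp)$ with $p\in\mathbb R^D$ and $[U,U_\perp]$ orthogonal, where $U$ has $d$ columns. The graph of $u:\mathbb R^d\to\mathbb R^{D-d}$ in this frame is the range of $\tau\mapsto p+U\tau+U_\perp u(\tau)$.

**ASSUMPTION 1.1.** *The set $\mathcal M$ is a compact subset of the unit ball. At each $p\in\mathcal M$ there are a frame and a function $\phi_p$ with*
$$\phi_p(0)=0,\qquad\nabla\phi_p(0)=0,\qquad\|\phi_p\|_{C^s}\le L,$$
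*whose graph agrees with $\mathcal M$ in the open ball of radius $r$ about $p$. The density of $\tilde X$ with respect to volume on $\mathcal M$ lies in $[f_0,f_1]$, with $f_0>0$.*

The constants $c,C>0$ depend only on $d,D,s,r,L,f_0,f_1$.

We are given a point $z$ within a small constant distance $r_0$ of $\mathcal M$. Its nearest point $p_*\in\mathcal M$ is unique, because
$$\|z-x\|^2\ge\|z-p_*\|^2+(1-Lr_0)\|x-p_*\|^2$$
for $x\in\mathcal M$ with $\|x-p_*\|<r$. Using the frame at $p_*$, we wish to estimate $p_*$, the tangent projector $\Pi_*=UU^T$, and the tensor
$$\mathcal A_*(a,b)=\tfrac12U_\perp\nabla^2\phi_{p_*}(0)(U^Ta,U^Tb),\qquad a,b\in\mathbb R^D. \tag{2}$$
This tensor is half the second fundamental form. Its slices are the matrices estimated in MFQ.

## 2. Related work

### 2.1. Curvature Estimation from Complete Observations

The closest earlier result is that of Aamari and Levrard (2019). For integer $s\ge3$ and noiseless data, their local polynomial fit has error $(\log n/n)^{(s-2)/d}$ at all sample points simultaneously. They also prove the lower bound $n^{-(s-2)/d}$ and treat small bounded noise. Chen, Li and Yao (2026) estimate curvature under Gaussian noise from derivatives of the ambient density.

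Repeated fitting in an updated frame appears in MFQ and in Aizenbud and Sober (2021). Counting points in thin regions around a candidate is used by Arias-Castro, Donoho and Huo (2006) and Genovese et al. (2012).

### 2.2. Estimation from Linear Measurements

Baraniuk and Wakin (2009) apply one random matrix to a whole manifold. This nearly preserves distances, but it does not determine the manifold in $\mathbb R^D$. Azizyan, Krishnamurthy and Singh (2018) use a new projection for each point, as we do, to estimate a covariance matrix. Ongie et al. (2017) complete partly observed points on an algebraic variety.

Johnstone and Silverman (1990) and Hoderlein, Klemelä and Mammen (2010) estimate smooth ambient densities from tomographic data. Our Lemma 3.1 is a Gaussian form of the Radon inversion behind these works.

### 2.3. Difference

For $q=D$, the exponent in our theorem is that of Aamari and Levrard. The new content is the range $q<D$, for which we know of no earlier minimax result on curvature. It differs from the works above in three respects.

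1. The full-data rate is attained although no sample point is seen and no origin on $\mathcal M$ is supplied.
2. The manifold is nonparametric, and its sampling density need not be continuous.
3. Upper and lower bounds match for every $q$, including the logarithms.

Our bounds concern one query point and bounded noise. The model constants and $\sigma$ are taken as known, and we do not track how the multiplicative constants depend on $D$.

## 3. Preliminary: Kernel Operation

In this section, we show how to estimate kernel weights of an unseen point, and we record two standard tools.

### 3.1. Unbiased Weights

Let $g_\Sigma$ be the $N(0,\Sigma)$ density on $\mathbb R^q$, and let $g=g_I$. For $v\in\mathbb R^D$ put
$$K_j(v)=(1+\|v\|^2)^{-q/2-j},\qquad K=K_N,\qquad N=k+d+1.$$

**LEMMA 3.1.** *We have $K(v)=\mathrm E\tilde K(\Gamma v)$, where $\tilde K$ is a constant multiple of $\Delta^Ng$. For each multi-index $|\alpha|\le k$ there are finitely many polynomials $P_{\alpha\gamma}$ such that*
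$$v^\alpha K(v)=\mathrm E\sum_{|\gamma|\ge2}P_{\alpha\gamma}(\Gamma)\,(\partial^\gamma g)(\Gamma v). \tag{3}$$

PROOF. Since $\Gamma v\sim N(0,\|v\|^2I)$,
$$\mathrm Eg_{tI}(\Gamma v)=(2\pi)^{-q/2}(t+\|v\|^2)^{-q/2}.$$
Differentiate $j$ times at $t=1$ and use $\partial_tg_{tI}=\frac12\Delta g_{tI}$. This shows that $K_j(v)$ is a constant multiple of $\mathrm E(\Delta^jg)(\Gamma v)$. For $j\ge1$,
$$(q+2j-2)\,v_iv^\alpha K_j=(\partial_iv^\alpha)K_{j-1}-\partial_i(v^\alpha K_{j-1}).$$
By induction, $v^\alpha K_N$ is a linear combination of derivatives of the $K_j$ with $j\ge N-|\alpha|\ge1$. Differentiation under the expectation gives (3). □

### 3.2. Integration

By Assumption 1.1, $\mathrm P(\|\tilde X-x\|\le t)\le Ct^d$ for all $x$ and $t$. This probability is at least $ct^d$ if $x\in\mathcal M$ and $t\le1$. For $\sigma\le\epsilon\le1$, summation over dyadic shells gives
$$\mathrm E\Big(1+\frac{\|X-x\|}{\epsilon}\Big)^{-a}\le C\begin{cases}\epsilon^a,&1\le a\le d-1,\\ \epsilon^d\log(e/\epsilon),&a=d,\\ \epsilon^d\,(1+\operatorname{dist}(x,\mathcal M)/\epsilon)^{-1},&a\ge d+1.\end{cases} \tag{4}$$
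For the same $\epsilon$,
$$\mathrm EK((X-x)/\epsilon)\ge c\epsilon^d\quad\text{if }\operatorname{dist}(x,\mathcal M)\le\epsilon. \tag{5}$$

### 3.3. Median of Means

Suppose $\mathrm ET^2\le V$ and $t^2\le V$. Split $n'$ independent copies of $T$ into blocks of size $\lceil4V/t^2\rceil$ and take the median of the block means. By the inequalities of Chebyshev and Hoeffding, the result is within $t$ of $\mathrm ET$ except with probability
$$2\exp(-cn't^2/V). \tag{6}$$
See Lugosi and Mendelson (2019). We call $t$ the accuracy.

## 4. Fitting Model

### 4.1. Local Patches

Call a frame *admissible* if $\|p-p_*\|\le r_1$ and $\|UU^T-\Pi_*\|\le r_1$. By the inverse function theorem and a cutoff, we can fix constants $r_1,L_1$ with the following property. In every admissible frame, $\mathcal M$ agrees within distance $4r_1$ of $p$ with the graph of a function $u$ satisfying $\|u\|_{C^s}\le L_1$. We require $r_0\le1/(8L_1+8)$.

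**DEFINITION 4.1.** A *patch* is a frame together with a polynomial $v$ of degree at most $k$ with $v(0)=0$ and $\nabla v(0)=0$. It is *$\rho$-accurate* if the frame is admissible and
$$\|p-p_*\|\le A_1\rho^{s-1},\qquad\|\nabla^i(u-v)(0)\|\le A_1\rho^{s-i}\quad(0\le i\le k).$$

For $2<s\le3$ a patch is a quadratic surface. Three constants are fixed in order: $A_0$ in the next theorem, then $A_1$ in Theorem 5.1, and finally a sufficiently small $\rho_0$. Since $s>2$, a $2\rho$-accurate patch with $\rho\le\rho_0$ satisfies
$$\|p-p_*\|\le\rho/2,\qquad\|u(0)\|\le\rho^2,\qquad\|\nabla u(0)\|\le\rho. \tag{7}$$

**THEOREM 4.2.** *Let $\sigma^{1/s}\le\rho\le\rho_0$. From a $2\rho$-accurate patch and $n'$ new observations, one can construct a polynomial $\hat v$ of degree at most $k$ such that*
$$\sup_{B_\rho}\|\hat v-u\|\le A_0\rho^s \tag{8}$$
*except with probability $C\exp(-cn'\mathcal I(\rho))$. The constant $A_0$ does not depend on $A_1$.*

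The next two subsections give the construction and the proof.

### 4.2. Fitting by Comparison of Candidates when $q\ge d$

The degree-$k$ Taylor polynomial of $u$ at $0$ has the form $v+\rho^sR_*(\cdot/\rho)$, where the coefficients of $R_*$ are bounded by $CA_1$. The candidates are
$$w=v+\rho^sR(\cdot/\rho),$$
where $R$ has degree at most $k$ and integer coefficients bounded by $CA_1+1$. Their number is bounded by a constant. One of them, $w_*$, is within $C\rho^s$ of $u$ on $B_\rho$, with $C$ independent of $A_1$.

Put $\epsilon=\rho^s$. Let $\tau_j$ range over $\epsilon\mathbb Z^d\cap B_\rho$, and let $x_j=p+U\tau_j+U_\perp w(\tau_j)$. The score of $w$ is
$$T_w=\begin{cases}\mathbb 1\{\min_j\|y-\Gamma x_j\|\le\epsilon\},&q>d,\\[2pt] \sum_j\tilde K\big((y-\Gamma x_j)/\epsilon\big),&q=d.\end{cases}$$

*The mean.* In both cases $\mathrm E(T_w\mid X)\ge0$. This conditional mean is at least $c$ when $X$ is within $C\epsilon$ of some $x_j$. For $w=w_*$, that happens whenever $\tilde X$ lies on the graph over $B_{\rho/2}$. Hence $\mathrm ET_{w_*}\ge3c_0\rho^d$ for a constant $c_0>0$.

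By a union bound if $q>d$, and by Lemma 3.1 if $q=d$,
$$\mathrm E(T_w\mid X)\le C\sum_j(1+\|X-x_j\|/\epsilon)^{-d-1}.$$
Since $u$ is Lipschitz, $\operatorname{dist}(x_j,\mathcal M)\ge c\|(w-u)(\tau_j)\|$. Also $(w-u)/\epsilon$ differs from $(R-R_*)(\cdot/\rho)$ by at most $C$ on $B_\rho$. Thus (4) gives
$$\mathrm ET_w\le C\epsilon^d\sum_j\frac1{1+\|(R-R_*)(\tau_j/\rho)\|}\le C\rho^d\int_{B_2}\frac{dt}{1+\|(R-R_*)(t)\|}. \tag{9}$$
The last step holds because, for small $\rho_0$, the polynomial $R-R_*$ varies by at most $1$ on each cell of side $\epsilon/\rho$.

The integral tends to $0$ as the coefficient norm of $R-R_*$ tends to infinity. Indeed, along a subsequence the normalized polynomials converge to a nonzero polynomial, whose zero set is null, and dominated convergence applies. So there is $A_0$, independent of $A_1$, such that every candidate with $\mathrm ET_w\ge c_0\rho^d$ satisfies (8).

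*The second moment.* If $q>d$, then $\mathrm ET_w^2=\mathrm ET_w\le C\rho^d$.

Let $q=d$, and put $a_j=(X-x_j)/\epsilon$. Since $|\tilde K(y)|\le Ce^{-\|y\|^2/4}$, a Gaussian integration gives
$$\mathrm E(T_w^2\mid X)\le C\sum_{j,l}\big(1+\|a_j\|^2+\|a_l\|^2+\|a_j\wedge a_l\|^2\big)^{-d/2}\le C\sum_{j,l}(1+\|a_j\|)^{-d}(1+t_{jl})^{-d}.$$
Here $\epsilon t_{jl}$ is the distance from $x_l$ to a fixed line through $X$ and $x_j$.

The points $x_l$ form a set of diameter at most $C\rho$. For $t\ge1$, a ball of radius $t\epsilon$ contains at most $Ct^d$ of them. Therefore at most $C(\rho/\epsilon)t^{d-1}$ of them are within $t\epsilon$ of any line, and
$$\sum_l(1+t_{jl})^{-d}\le C\rho/\epsilon.$$
Now (4) gives $\mathrm ET_w^2\le C(\rho/\epsilon)\rho^d\log(e/\epsilon)$.

In both cases, $\mathrm ET_w^2\le C\rho^{2d}/\mathcal I(\rho)$. Estimate each $\mathrm ET_w$ by a median of means with accuracy $c_0\rho^d$, and let $\hat v$ maximize the estimate. If all estimates attain this accuracy, the selected candidate has mean score at least $c_0\rho^d$. By (6), this proves Theorem 4.2 for $q\ge d$. □

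### 4.3. Closed-form Fitting when $q<d$

Here we use weighted normal equations, as in MFQ, with weights chosen so that each entry can be estimated from $(\Gamma,y)$. Put $\kappa=d-q$ and
$$\xi=(\tau,\nu)=\rho^{-1}\big(U^T(X-p),\,U_\perp^T(X-p)\big).$$
Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and let $\lambda_0$ be a small constant. Define
$$\mathcal L=\{\lambda_0\}\ \text{ if }\kappa\ge2,\qquad\mathcal L=\{2^{-i}\lambda_0:i\ge0\}\cap[\sqrt\rho,1]\ \text{ if }\kappa=1.$$
For multi-indices $|\alpha|,|\beta|\le k$ in $d$ variables, set
$$w_{\lambda,\alpha}(\xi)=\lambda^{-d}\int t^\alpha\varphi(t)\,K\Big(\frac{\xi-(t,0)}\lambda\Big)dt,\qquad w_\alpha=\frac1{|\mathcal L|}\sum_{\lambda\in\mathcal L}w_{\lambda,\alpha},$$
$$G_{\alpha\beta}=\rho^{-d}\,\mathrm E[w_\alpha(\xi)\tau^\beta],\qquad\ell_\alpha=\rho^{-d}\,\mathrm E[w_\alpha(\xi)\nu].$$

**LEMMA 4.3.** *Each coordinate of $\ell$ is the mean of a known function of $(\Gamma,y)$ with second moment at most $C\rho^{2s-2}/\mathcal I(\rho)$. The same holds for each entry of $G$, with the bound $C\rho^{2s-3}/\mathcal I(\rho)$.*

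The proof is given in Appendix A.1.

Let $\theta=(\theta_\beta)$ be the Taylor coefficients of $u(\rho\,\cdot)/\rho$ at $0$. By (7), $\|\theta\|\le C\rho$. Almost surely,
$$\Big\|\nu-\sum_\beta\theta_\beta\tau^\beta\Big\|\le C\rho^{s-1}(1+\|\xi\|)^s. \tag{10}$$
To see this, use Taylor's theorem to replace the sum by $u(\rho\tau)/\rho$. If $\|\tilde X-p\|<4r_1$, the remaining difference is at most $C\sigma/\rho\le C\rho^{s-1}$. Otherwise it is at most $C/\rho$, while $\|\xi\|\ge r_1/\rho$.

Write $\zeta=(\xi-(t,0))/\lambda$. Then $1+\|\xi\|\le(1+\|t\|)(1+\|\zeta\|)$. Applying (4) with $\epsilon=\rho\lambda$ gives
$$\mathrm E[K(\zeta)(1+\|\zeta\|)^s]\le C(\rho\lambda)^d. \tag{11}$$
Together with (10), this yields $\|\ell-G\theta\|\le C\rho^{s-1}$.

Next, $|\tau^\beta-t^\beta|\le C\lambda(1+\|t\|)^k(1+\|\zeta\|)^k$. So (11) also gives
$$G_{\alpha\beta}=\int t^{\alpha+\beta}\varphi(t)F(t)\,dt+O(\lambda_0),\qquad F(t)=\frac1{|\mathcal L|}\sum_{\lambda\in\mathcal L}\frac{\mathrm EK(\zeta)}{(\rho\lambda)^d}\ge0.$$
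For $t\in B_1$, the point $p+\rho Ut$ is within $C\rho^2\le\rho\lambda$ of $\mathcal M$. Hence $F(t)\ge c$ by (5), with $c$ independent of $\lambda_0$. The matrix of integrals is therefore at least $cI$. We fix $\lambda_0$ small enough that $\|G^{-1}\|\le C$.

Let $\hat\ell$ and $\hat G$ be entrywise medians of means, with accuracies $\rho^{s-1}$ and $\rho^{s-3/2}$. Define
$$\hat\theta=\hat G^{-1}\hat\ell,\qquad\hat v(\tau)=\rho\sum_\beta\hat\theta_\beta(\tau/\rho)^\beta.$$
By Lemma 4.3 and (6), these accuracies hold except with probability $C\exp(-cn'\mathcal I(\rho))$. In that event $\|\hat G^{-1}\|\le C$ and
$$\hat\theta-\theta=\hat G^{-1}\big[(\hat\ell-\ell)+(\ell-G\theta)+(G-\hat G)\theta\big]=O(\rho^{s-1}).$$
This gives (8). The constant $A_1$ entered only through (7), so Theorem 4.2 is proved. □

### 4.4. Asymptotic Properties

We now state the main result. Suprema are over all $z$ and all models described in Sections 1.1 and 1.2.

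**THEOREM 4.4.** *Let $1\le q\le D$, $s>2$, $n\ge1$ and $0\le\sigma\le1$. Put $h_*=\max(h_n,\sigma^{1/s})$.*

*(i) The estimator of Section 6 satisfies*
$$\sup\mathrm E\|\hat{\mathcal A}-\mathcal A_*\|\le Ch_*^{s-2},\qquad\sup\mathrm E\big(\|\hat\Pi-\Pi_*\|+\|\hat p-p_*\|\big)\le Ch_*^{s-1}.$$

*(ii) Suppose that $r,f_0$ are small enough and $L,f_1$ are large enough, in terms of $d,D,s$. Then all estimators satisfy*
$$\sup\mathrm E\|\hat{\mathcal A}-\mathcal A_*\|\ge ch_*^{s-2},\qquad\sup\mathrm E\|\hat\Pi-\Pi_*\|\ge ch_*^{s-1},$$
*even when $z$ is known to lie on $\mathcal M$.*

The proof is given in Appendices A.3 to A.5.

**REMARK.** Take $s=3$ and $\sigma=0$, so that the patches are quadratic. With $d+1$ numbers per point, the error is $O(n^{-1/d})$. With one number per point, it is $O(n^{-1/(2d+3)})$. For $D>2d+3$, even the latter is of smaller order than the bound $n^{-1/D}$ that MFQ gives for complete data.

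**REMARK.** Both logarithms come from measurements that view the manifold almost edge-on. For $q=d-1$, each dyadic range of viewing angles contributes equally, and the average over $\mathcal L$ collects these contributions. For $q=d$, the manifold can obstruct the useful views at a logarithmic number of distances, as in Appendix A.5.

## 5. Projection onto the Fitted Manifold

In this section, we turn the fitted polynomial into a new patch. Write $z=p+Ua+U_\perp a'$ and
$$f_w(\tau)=\|a-\tau\|^2+\|a'-w(\tau)\|^2.$$
Let $\hat\tau$ minimize $f_{\hat v}$ over $B_\rho$, and let $p'$ be the point of the graph of $\hat v$ above $\hat\tau$. Choose a frame at $p'$ tangent to this graph. Express the graph in that frame, and let $v'$ be its degree-$k$ Taylor polynomial at $0$.

**THEOREM 5.1.** *There is $A_1$, depending only on $A_0$ and the model constants, such that the following holds for $\rho\le\rho_0$. If the old patch is $2\rho$-accurate and (8) holds, then $f_{\hat v}$ is strongly convex on $B_\rho$ and the new patch is $\rho$-accurate.*

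PROOF. Compare $\hat v$ and $u$ with the Taylor polynomial of $u$. Equivalence of norms on polynomials gives
$$\sup_{B_\rho}\|\nabla^i(\hat v-u)\|\le C\rho^{s-i},\qquad0\le i\le k. \tag{12}$$
On $B_\rho$ we have $\|a'-\hat v\|\le r_0+2\rho$ and $\|\nabla^2\hat v\|\le L_1+1$. Hence $\nabla^2f_{\hat v}\succeq I$.

The abscissa $\tau_*=U^T(p_*-p)$ lies in $B_{\rho/2}$, and $\nabla f_u(\tau_*)=0$. Strong convexity and (12) give
$$\|\hat\tau-\tau_*\|\le\|\nabla f_{\hat v}(\tau_*)-\nabla f_u(\tau_*)\|\le C\rho^{s-1}.$$
So the new origin and tangent projector are within $C\rho^{s-1}$ of $p_*$ and $\Pi_*$. In particular, the new frame is admissible. Let $u'$ represent $\mathcal M$ in it.

The derivatives up to order $i$ of a graph at one of its points, written in the new frame, are smooth functions of those in the old frame. Apply this to the two points above $\hat\tau$. By (12),
$$\|\nabla^iv'(0)-\nabla^iu'(\tau')\|\le C\rho^{s-i}$$
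for a point $\tau'$ with $\|\tau'\|\le C\rho^s$. Moving from $\tau'$ to $0$ changes $\nabla^iu'$ by at most $C\rho^{s\min(1,s-i)}\le C\rho^{s-i}$. None of these constants involves $A_1$, so we take $A_1$ larger than all of them. □

## 6. Algorithm: Repeated Fitting and Projection

A patch determines a triple $E=(p,UU^T,\mathcal A)$, where $\mathcal A$ is formed from $v$ as in (2). Put $E_*=(p_*,\Pi_*,\mathcal A_*)$ and
$$d_\rho(E,E')=\rho^{1-s}\big(\|p-p'\|+\|\Pi-\Pi'\|\big)+\rho^{2-s}\|\mathcal A-\mathcal A'\|.$$
For a $\rho$-accurate patch,
$$\|\nabla u(\tau_*)\|\le C\rho^{s-1},\qquad\|\nabla^2u(\tau_*)-\nabla^2v(0)\|\le C\rho^{s-2}.$$
The tangent projector of a graph is a smooth function of its first derivative, and its tensor is a smooth function of its first two derivatives. Hence, for a constant $A_2$,
$$d_\rho(E,E_*)\le A_2. \tag{13}$$

**LEMMA 6.1.** *If $\sigma$ is below a small constant, then $\lfloor n/2\rfloor$ observations yield a patch that is $\rho_0$-accurate except with probability $Ce^{-cn}$. Its triple is always bounded by a constant.*

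The proof is given in Appendix A.2.

If $h_*$ exceeds a sufficiently small constant, output $(z,0,0)$. Otherwise put $\rho_j=2^{-j}\rho_0$, and let $J$ be the largest index with $\rho_J\ge h_*$. Obtain patch $0$ from Lemma 6.1. From the remaining data take disjoint batches of sizes
$$n_j=\lfloor n2^{-(J-j)/2}/8\rfloor,\qquad1\le j\le J.$$
For $j=1,\dots,J$, carry out the following steps.

A. *Fitting.* Apply Theorem 4.2 to patch $j-1$ and batch $j$, with $\rho=\rho_j$.

B1. *Projection.* Form patch $j$ as in Section 5, and let $E_j$ be its triple.

B2. *Check.* If a step was undefined, or if $d_{\rho_{j-1}}(E_j,E_{j-1})>2A_2$, stop and output $E_{j-1}$.

If no stop occurs, output $E_J$. We denote the output by $\hat E=(\hat p,\hat\Pi,\hat{\mathcal A})$. The check B2 follows the idea of Lepski (1990).

## APPENDIX A

### A.1. Variance of the Normal Equations

PROOF OF LEMMA 4.3. Replace $\Gamma$ by $\Gamma[U,U_\perp]=[\Gamma_T,\Gamma_N]$, which is again standard Gaussian. After centering and scaling $y$, we observe $\Gamma\xi$. Put
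$$S=\Gamma_T\Gamma_T^T,\qquad\Sigma=S+\lambda^2I.$$
Let $\varsigma_1\ge\dots\ge\varsigma_q=\varsigma$ be the singular values of $\Gamma_T$.

*Construction.* Substitute $\xi=(t,0)+\lambda\zeta$ in the factors $\tau^\beta$ and $\nu$. Then $w_{\lambda,\alpha}(\xi)\tau^\beta$ and the coordinates of $w_{\lambda,\alpha}(\xi)\nu/\lambda$ are linear combinations, with bounded coefficients, of terms
$$\lambda^{-d}\int t^{\alpha'}\varphi(t)\,\zeta^{\beta'}K(\zeta)\,dt,\qquad|\alpha'|\le2k,\quad|\beta'|\le k.$$
By (3), such a term is the conditional mean, given $\xi$, of the observable quantity
$$T_\lambda=\lambda^{-d}\sum_{|\gamma|\ge2}P_{\beta'\gamma}(\Gamma)\int t^{\alpha'}\varphi(t)\,(\partial^\gamma g)\Big(\frac{\Gamma\xi-\Gamma_Tt}\lambda\Big)dt.$$

We have $\int\varphi(t)g((x-\Gamma_Tt)/\lambda)\,dt=\lambda^qg_\Sigma(x)$, and $t^{\alpha'}\varphi$ is a combination of derivatives of $\varphi$. Integrating by parts, the integral in $T_\lambda$ becomes a combination of derivatives of $\lambda^{q+|\gamma|}\partial^\gamma g_\Sigma$ along columns of $\Gamma_T$. Since $\|\Sigma^{-1/2}\Gamma_T\|\le1$ and $\|\Sigma^{-1/2}\|=(\varsigma^2+\lambda^2)^{-1/2}$,
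$$|T_\lambda|\le C\lambda^{-\kappa}(1+\|\Gamma\|)^C\,\frac{\lambda^2}{\varsigma^2+\lambda^2}\,\frac{\exp(-\|\Sigma^{-1/2}\Gamma\xi\|^2/4)}{\sqrt{\det\Sigma}}. \tag{14}$$

*Integration given $S$.* Fix $\xi$ and square (14). At the cost of a constant, the power of $1+\|\Gamma_N\|$ can be absorbed by giving the entries of $\Gamma_N$ variance $2$. Integrating the exponential over $\Gamma_N$ then gives $H(\Gamma_T\tau)$, where
$$H=(2\pi)^{q/2}\sqrt{\det\Sigma}\;g_{\Sigma+2\|\nu\|^2I}.$$
This function satisfies $H\le\min(1,\sqrt{\det\Sigma}\,\|\nu\|^{-q})$.

Given $S$, the vector $\Gamma_T\tau$ has the law of $\|\tau\|S^{1/2}\omega$, where $\omega$ consists of $q$ coordinates of a uniform unit vector in $\mathbb R^d$. The function $H$ decreases along rays. Replacing the unit vector by a uniform point of the unit ball therefore increases the mean, and it makes the density of $\omega$ bounded. Hence
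$$\mathrm E[H(\Gamma_T\tau)\mid S]\le C\sqrt{\det\Sigma/\det S}\;\|\tau\|^{-q}.$$
Combining the three bounds on $H$, we obtain
$$\mathrm E[T_\lambda^2\mid S,\xi]\le\frac{C\lambda^{-2\kappa}(1+\|S\|)^C}{\sqrt{\det\Sigma\,\det S}}\Big(\frac{\lambda^2}{\varsigma^2+\lambda^2}\Big)^2(1+\|\xi\|)^{-q}. \tag{15}$$

*Integration over $S$.* By (4), $\mathrm E(1+\|\xi\|)^{-q}\le C\rho^q$. The joint density of the singular values is proportional to
$$\prod_i\varsigma_i^\kappa e^{-\varsigma_i^2/2}\prod_{i<j}(\varsigma_i^2-\varsigma_j^2); \tag{16}$$
see Muirhead (1982, Section 3.2).

If $\kappa\ge2$, then $\lambda=\lambda_0$ and $\det\Sigma\ge c$. So (15) and (16) give $\mathrm ET_\lambda^2\le C\rho^q$. After multiplication of the statistic by $\rho^{-d}$, its second moment is at most $C\rho^{q-2d}=C\rho^{2s-2}/\mathcal I(\rho)$.

Let $\kappa=1$. We use
$$\det\Sigma\ge(\varsigma^2+\lambda^2)\prod_{i<q}\varsigma_i^2,\qquad\sum_{\lambda\in\mathcal L}\frac{\lambda^2}{(\varsigma^2+\lambda^2)^{5/4}}\le\frac C{(\varsigma+\sqrt\rho)^{1/2}}.$$
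Minkowski's inequality, applied conditionally on $S$, gives
$$\mathrm E\Big(\sum_{\lambda\in\mathcal L}\lambda|T_\lambda|\Big)^2\le C\rho^q\,\mathrm E\frac{(1+\|S\|)^C}{\varsigma(\varsigma+\sqrt\rho)\prod_{i<q}\varsigma_i^2}\le C\rho^q\int_0^\infty\frac{e^{-x^2/4}}{x+\sqrt\rho}\,dx.$$
In the last step, the factors $\varsigma_q$ and $\prod_{i<q}(\varsigma_i^2-\varsigma_q^2)$ in (16) cancel $\varsigma\prod_{i<q}\varsigma_i^2$.

The last integral and $|\mathcal L|$ both have order $\log(e/\rho)$. Dividing by $\rho^{2d}|\mathcal L|^2$ gives, for $\ell$, the bound
$$C\rho^{q-2d}/\log(e/\rho)=C\rho^{2s-2}/\mathcal I(\rho).$$
For $G$ the factor $\lambda\ge\sqrt\rho$ is absent, which costs at most a factor $1/\rho$. □

### A.2. Initial Patch

PROOF OF LEMMA 6.1. Fix a small constant $\epsilon\ge\sigma$ and a finite $\epsilon$-net of the unit ball. At each net point $x$, average the bounded statistic $\tilde K((y-\Gamma x)/\epsilon)$. Keep $x$ if the average exceeds half the lower bound in (5). By (4), (5) and Hoeffding's inequality, the kept set is within Hausdorff distance $C\epsilon$ of $\mathcal M$, except with probability $Ce^{-cn}$.

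From a finite Hausdorff $\epsilon$-net of the manifolds in the model, choose $\mathcal M'$ closest to the kept set. Return its Taylor patch at a point $p'$ nearest to $z$.

We claim that this patch is $\rho_0$-accurate when $\epsilon$ is small enough. Otherwise take counterexamples with $\epsilon\to0$. Along a subsequence, $\mathcal M$ and $\mathcal M'$ converge to the same compact set. We may also assume that $z,p_*,p'$ and the frames converge, and, by Arzelà–Ascoli, that both chart functions converge locally in $C^k$.

The limits of $p_*$ and $p'$ are both nearest to the limit of $z$. They coincide by the inequality in Section 1.2. The two limiting charts then describe the same set at the same point. So every error in Definition 4.1 tends to zero, a contradiction. □

### A.3. Upper Bound

PROOF OF THEOREM 4.4(i). The claim is trivial when $h_*$ exceeds a constant. Otherwise $n$ is large, and $2^J\le1/h_n\le n$. Since $\mathcal I(\rho)/\rho$ is nondecreasing,
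$$n_j\mathcal I(\rho_j)\ge c\,2^{(J-j)/2}.$$
By Theorems 4.2 and 5.1, the probability that $j\ge1$ is the first index without a $\rho_j$-accurate patch is at most $C\exp(-c2^{(J-j)/2})$.

Suppose patches $0,\dots,j$ are accurate. By (13), they pass the check B2. All later accepted changes are bounded by a geometric series, so $d_{\rho_j}(\hat E,E_*)\le C$. The same series shows that the loss is always bounded.

Take $a=s-2$ for the tensor, and $a=s-1$ for the other two quantities. The corresponding risk is at most
$$C\rho_J^a+C\sum_{j=1}^J\rho_{j-1}^a\exp(-c2^{(J-j)/2})+Ce^{-cn}\le Ch_*^a.\qquad\square$$

### A.4. Lower Bound when $q\ne d$

PROOF OF THEOREM 4.4(ii). Fix a smooth closed convex hypersurface of $\mathbb R^{d+1}\subset\mathbb R^D$ that lies inside the unit ball and contains a flat disc $B_{r_*}\times\{0\}$. For a real function $\phi$ supported in $B_{r_*/2}$, replace the disc by the graph of $\phi$. Let $\mu_\phi$ be the image of the uniform law under this change.

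If $\|\phi\|_{C^s}$ is below a small constant, all these laws satisfy Assumption 1.1 with common values of $r,L,f_0,f_1$. This is the condition on the constants in part (ii).

Take $z=0$. For $m\in\{1,2\}$, a small constant $\eta$ and small $h$, put
$$\psi(\tau)=\tau_1^m(1-\|\tau\|^2)_+^{k+2},\qquad\delta=\eta h^{s-1},\qquad u=\delta h\,\psi(\cdot/h).$$
Adding $u$ changes $\Pi_*$ by at least $ch^{s-1}$ if $m=1$. It changes $\mathcal A_*$ by at least $ch^{s-2}$ if $m=2$. By Le Cam's argument (Tsybakov, 2009, Chapter 2), the risk is at least a constant times this separation whenever the two sample laws have total variation distance at most $1/2$. The same holds if one of the laws is a mixture.

If $h=c\sigma^{1/s}$, the noise can move the graph of $u$ back to the disc, so the sample laws coincide. This gives the term $\sigma^{1/s}$ for every $q$.

From now on, let $e=0$ and $h=ch_n$. Both $h$ and $n\mathcal I(h)$ can be made as small as we wish by the choice of $c$. The laws $\mu_0$ and $\mu_u$ differ by mass $Ch^d$, which settles $q>d$.

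Let $q<d$. It suffices to bound the squared Hellinger distance for one observation by $C\mathcal I(h)$. Only $d+1$ columns of $\Gamma$ matter, and we write them as $\Gamma=[\Gamma_T,a]$. Put $S=\Gamma_T\Gamma_T^T$ and $b=\Gamma_T^TS^{-1}a$. The point above $\tau$ is observed as
$$y=\Gamma_T(\tau+u(\tau)b). \tag{17}$$
The variable $\|b\|^2=a^TS^{-1}a$ has the law of a ratio $\chi^2_q/\chi^2_{\kappa+1}$ of independent variables (Muirhead, 1982, Section 3.2). Hence $\mathrm P(\|b\|>t)\le Ct^{-\kappa-1}$. The event $\|b\|>ch^{-s}$ thus contributes at most $Ch^{d+s(\kappa+1)}\le C\mathcal I(h)$.

Outside this event, the image of $\Delta\mu=\mu_u-\mu_0$ under $\Gamma$ is supported in $\Gamma_TB_{r_*/2}$. On that set, the image of $\mu_0$ dominates $c(\det S)^{-1/2}$ times Lebesgue measure. By Plancherel's theorem, the remaining contribution is at most
$$C\,\mathrm E\Big[\sqrt{\det S}\int_{\mathbb R^q}|\widehat{\Delta\mu}(\Gamma^Tv)|^2\,dv\Big].$$
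This is a weighted form of the energy integral used in projection theorems (Mattila, 1995).

Fix $v$, and write $\Gamma^Tv=(\zeta,\omega)\in\mathbb R^d\times\mathbb R$. This vector is $N(0,\|v\|^2I)$. Rotate the rows of $\Gamma$ so that the first is $(\zeta,\omega)/\|v\|$. The other rows are independent of it, so Hadamard's inequality gives
$$\mathrm E[\sqrt{\det S}\mid\zeta,\omega]\le C\|\zeta\|/\|v\|.$$
Integrate over $v$ and rescale by $h$. With $F_\omega=e^{-i\omega\delta\psi}-1$, the bound becomes
$$Ch^{d+\kappa}\iint|\hat F_\omega(\zeta)|^2\,\frac{\|\zeta\|}{\|(\zeta,\omega)\|^{\kappa+2}}\,d\zeta\,d\omega. \tag{18}$$

For $|\omega|\le1$, the $L^1$ and $L^2$ norms of $F_\omega$ are at most $C\delta$. The weight is integrable near the origin because $\kappa<d$, and it is bounded elsewhere. So this part of the integral is $O(\delta^2)$.

For $|\omega|\ge1$, use
$$\int|\hat F_\omega(\zeta)|^2\|\zeta\|\,d\zeta\le C\|F_\omega\|_2\|\nabla F_\omega\|_2\le C\delta|\omega|\min(1,\delta|\omega|).$$
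Integration against $|\omega|^{-\kappa-2}$ gives $C\delta^2$ if $\kappa\ge2$, and $C\delta^2\log(e/\delta)$ if $\kappa=1$. In both cases (18) is at most $C\mathcal I(h)$. □

### A.5. Lower Bound when $q=d$

PROOF. We keep the notation of A.4. By (17), the point above $\tau$ on the graph of $\phi$ is observed as
$$\Gamma_T^{-1}y=\tau+\phi(\tau)b,\qquad b=\Gamma_T^{-1}a.$$
The law of $b$ is rotation invariant and $\|b\|^2\sim\chi_d^2/\chi_1^2$. So the density of $\|b\|$ at $x$ is at most $Cx^{-2}$. For $i\in\mathbb Z$, put
$$\Omega_i=\{2^{-i}\le\delta\|b\|<2^{1-i}\},\qquad\text{so that}\quad\mathrm P(\Omega_i)\le C2^i\delta.$$

*Step 1: ridges that hide the bump.* Let $\Lambda=\lfloor\frac1{24}\log_2(1/h)\rfloor$, and let $R_j=2^j\sqrt h$ for $0\le j<6\Lambda$. For each $i\in\mathbb Z$, assign the slope $m_j=2^i\delta$ to $\lfloor\Lambda2^{-|i|/2}\rfloor$ of the indices $j$. This is possible because $\sum_i2^{-|i|/2}<6$. Give any remaining indices slope $0$.

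Take a smooth $\chi\ge0$ supported in $(1,2)$ and equal to $2$ on $[5/4,7/4]$. Set
$$\phi_0(\tau)=\sum_jm_jR_j\,\chi(\|\tau\|/R_j).$$
This function is supported where $\sqrt h\le\|\tau\|\le h^{1/4}$. Since $m_j\le\Lambda^2\delta$, we have $\|\phi_0\|_{C^s}\le C\Lambda^2h^{(s-1)/2}$, which is small.

Let $P_t$ be the law of one observation under $\phi_0+tu$. We test $t=0$ against $t$ uniform on $[1,2]$.

Fix $\Gamma\in\Omega_i$, a point $x\in B_{\sqrt h/4}$ and an index $j$ with $m_j=2^i\delta$. Then $1\le m_j\|b\|<2$. Along the ray $\tau=x-lb/\|b\|$, consider
$$l\mapsto\|b\|\phi_0(\tau)-l.$$
It is positive at $l=3R_j/2$ and negative when the ray reaches $\|\tau\|=2R_j$. Hence $\tau+\phi_0(\tau)b=x$ has a solution in the $j$th annulus.

On that annulus the Jacobian $|1+\langle\nabla\phi_0,b\rangle|$ is at most $C$. By the area formula, the annulus contributes at least $c$ times Lebesgue measure on $B_{\sqrt h/4}$. The flat center contributes as well. Therefore, under $P_0$ and given $\Gamma\in\Omega_i$,
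$$\text{the law of }\Gamma_T^{-1}y\text{ dominates }c\Lambda2^{-|i|/2}\,dx\ \text{ on }B_{\sqrt h/4}. \tag{19}$$

*Step 2: truncation.* Let $\tilde P_t$ agree with $P_t$ on $\{\delta\|b\|\le\Lambda\}$ and with $P_0$ elsewhere. The total variation distance from $P_t$ to $\tilde P_t$ is at most $Ch^d\delta/\Lambda\le C\mathcal I(h)$. So it suffices to consider $\tilde P_t$.

Let $p_t$ be the density of the image of Lebesgue measure on $B_h$ under $\tau\mapsto\tau+tu(\tau)b$. It exists because the Jacobian is a nonzero polynomial on $B_h$. Given $\Gamma$, the laws of $\Gamma_T^{-1}y$ under $P_t$ and $P_0$ differ by a constant multiple of $p_t-p_0$. When $\delta\|b\|\le\Lambda$, this difference is supported in $B_{\sqrt h/4}$.

Write $Z_t=d\tilde P_t/dP_0$. By (19),
$$\mathrm E_0Z_tZ_{t'}-1\le\frac C\Lambda\sum_i2^{|i|/2}\,\mathrm E\Big[\mathbb 1_{\Omega_i}\int|p_t-p_0|\,|p_{t'}-p_0|\Big]. \tag{20}$$

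*Step 3: overlap of two alternatives.* If $i\ge i_0$, a large constant, the maps are diffeomorphisms of $B_h$ and $|p_t-p_0|\le C2^{-i}$. The expectation in (20) is then at most $C\delta h^d2^{-i}$.

Let $i<i_0$ and $t\ne t'$. Since $p_0=\mathbb 1_{B_h}$, the integral in (20) is at most
$$Ch^d+\int_{B_h}p_{t'}(\tau+tu(\tau)b)\,d\tau.$$
Fix $\tau$ with $u(\tau)\ne0$, and write $b=\beta o$ with $\|o\|=1$. On $\Omega_i$ we have $\beta\in[\beta_0,2\beta_0)$, where $\beta_0=2^{-i}/\delta$. For real $x$, put
$$w(x)=tu(\tau)-t'u(\tau+xo).$$
The preimages contributing to $p_{t'}(\tau+tu(\tau)b)$ are points $\tau+xo$ with $|x|\le2h$ and $x=\beta w(x)$. Each has weight $|1-\beta w'(x)|^{-1}$. At such a point $w(x)\ne0$, because $w(0)\ne0$, and
$$\Big(\frac x{w(x)}\Big)'=\frac{1-\beta w'(x)}{w(x)}.$$
The one-dimensional area formula therefore gives
$$\int_{\beta_0}^{2\beta_0}p_{t'}(\tau+tu(\tau)\beta o)\,d\beta\le\int_W\frac{dx}{|w(x)|},\qquad W=\{|x|\le2h:\ \beta_0\le x/w(x)\le2\beta_0\}.$$

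On $W$ we have $1/|w(x)|\le2\beta_0/|x|$. Since $1/\beta_0\le2^{i_0}\delta$, we also have
$$|t-t'|\,|u(\tau)|=|w(0)|\le|w(x)|+C\delta|x|\le C\delta|x|.$$
Thus the integral over $W$ is at most
$$4\beta_0\log\frac C{|t-t'|\,|\psi(\tau/h)|}.$$
The function $\log|\psi|$ is integrable on $B_1$, and the density of $\beta$ on this range is at most $C\beta_0^{-2}$. Integrating over $\tau$ and $o$, we find that the expectation in (20) is at most $C2^i\delta h^d\log(2/|t-t'|)$.

*Step 4: conclusion.* Both series in (20) converge, so
$$\mathrm E_0Z_tZ_{t'}\le1+C\mathcal I(h)\log\frac2{|t-t'|}.$$
The second-moment formula for mixtures (Ingster and Suslina, 2003) now gives
$$1+\chi^2\Big(\int_1^2\tilde P_t^{\otimes n}dt,\ P_0^{\otimes n}\Big)=\int_1^2\!\!\int_1^2(\mathrm E_0Z_tZ_{t'})^n\,dt\,dt'\le\int_1^2\!\!\int_1^2\Big(\frac2{|t-t'|}\Big)^{Cn\mathcal I(h)}dt\,dt'.$$
The right side tends to $1$ as $n\mathcal I(h)\to0$. Together with Step 2, this makes the total variation distance between the two hypotheses at most $1/2$. The proof of Theorem 4.4 is complete. □

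## REFERENCES

AAMARI, E. and LEVRARD, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *The Annals of Statistics* **47** 177–204.

AIZENBUD, Y. and SOBER, B. (2021). Non-parametric estimation of manifolds from noisy data. *arXiv:2105.04754*.

ARIAS-CASTRO, E., DONOHO, D. L. and HUO, X. (2006). Adaptive multiscale detection of filamentary structures in a background of uniform random points. *The Annals of Statistics* **34** 326–349.

AZIZYAN, M., KRISHNAMURTHY, A. and SINGH, A. (2018). Extreme compressive sampling for covariance estimation. *IEEE Transactions on Information Theory* **64**.

BARANIUK, R. G. and WAKIN, M. B. (2009). Random projections of smooth manifolds. *Foundations of Computational Mathematics* **9** 51–77.

CHEN, J., LI, R. and YAO, Z. (2026). Estimation of Riemannian quantities from noisy data via density derivatives. *arXiv:2603.27171*.

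GENOVESE, C. R., PERONE-PACIFICO, M., VERDINELLI, I. and WASSERMAN, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *The Annals of Statistics* **40** 941–963.

HODERLEIN, S., KLEMELÄ, J. and MAMMEN, E. (2010). Analyzing the random coefficient model nonparametrically. *Econometric Theory* **26** 804–837.

INGSTER, Y. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

JOHNSTONE, I. M. and SILVERMAN, B. W. (1990). Speed of estimation in positron emission tomography and related inverse problems. *The Annals of Statistics* **18** 251–280.

LEPSKI, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* **35** 454–466.

LUGOSI, G. and MENDELSON, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics* **19** 1145–1190.

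MATTILA, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

MFQ. Manifold fitting and projection via quadratic approximation. Manuscript, National University of Singapore, authors not named.

MUIRHEAD, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

ONGIE, G., WILLETT, R., NOWAK, R. D. and BALZANO, L. (2017). Algebraic variety models for high-rank matrix completion. In *International Conference on Machine Learning*.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
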